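\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\mathscr{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pa}[1]{\langle #1\rangle}

\title{An elementary existence proof for planar curves\\ minimizing length and curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the cost $\int\|\dot\gamma\|\sqrt{1+K_\gamma^2}\,dt$ on planar curves with absolutely continuous tangent line, joining two distinct points with prescribed unoriented directions. We give a short proof of the theorem of Boscain, Charlot and Rossi that a minimizer exists, with no angles and at most two interior cusps. The speed is eliminated by inverting a $2\times2$ matrix, and no theorem of optimal control or sub-Riemannian geometry is needed.

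The minimizer is analytic. Its velocity may vanish at an endpoint, and the boundary condition then refers to the limit of the tangent line. We show by an example that this proviso, missing from the original statement, is necessary. We also give a short proof that, for suitable oriented directions, no minimizer exists.
\end{abstract}

\section{Statement of the problems and main results}
\label{s:intro}

Suppose that an arc of a planar curve has been erased, and that all we know of it are its endpoints $x_0\neq x_1$ and two tangent vectors $v_0,v_1\neq0$ at these points. A model from the geometry of vision \cite{CS,P} fills the gap with a curve $\gamma:[0,1]\to\R^2$ from $x_0$ to $x_1$ that minimizes
\begin{equation}\label{eq:J}
J[\gamma]=\int_0^1\sqrt{\|\dot\gamma\|^2+\|\dot\gamma\|^2K_\gamma^2}\,dt,
\end{equation}
where $K_\gamma$ is the curvature. The choice of the time interval is immaterial.

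Write $v\sim w$ if $v$ is a positive multiple of $w$, and $v\approx w$ if it is a nonzero multiple. Boscain, Charlot and Rossi \cite{BCR} studied $J$ on three sets of $C^2$ curves from $x_0$ to $x_1$ with $\|\dot\gamma\|^2(1+K_\gamma^2)\in L^1$:
\begin{itemize}
\item $\dom_2$, defined by the \textbf{boundary conditions with orientation} $\dot\gamma(0)\sim v_0$, $\dot\gamma(1)\sim v_1$;
\item $\dom_1$, the set of curves in $\dom_2$ whose velocity never vanishes;
\item $\dom_3$, defined by the \textbf{projective boundary conditions} $\dot\gamma(0)\approx v_0$, $\dot\gamma(1)\approx v_1$.
\end{itemize}

Formula \eqref{eq:J} needs an interpretation where $\dot\gamma=0$. Put $e(\theta)=(\cos\theta,\sin\theta)$. A \textbf{lift} of an absolutely continuous curve $\gamma$ is a pair of real functions $(u,\theta)$, with $u\in L^1$ and $\theta$ absolutely continuous, such that $\dot\gamma=u\,e(\theta)$ almost everywhere. Where $\gamma$ is $C^2$ and $\dot\gamma\neq0$, one has $|u|=\|\dot\gamma\|$ and $\dot\theta=\|\dot\gamma\|K_\gamma$. Throughout the paper, curves come with a lift, and their cost is
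\begin{equation}\label{eq:Jlift}
J=\int_0^1\sqrt{u^2+\dot\theta^2}\,dt .
\end{equation}

\begin{remark}
This convention is used in \cite{BCR} whenever a competitor is lifted, and it is made explicit in \cite[Section 2.3]{BDGR}. It allows angles, but charges for them: the curve stops while $\theta$ turns. If angles were free, polygonal lines with a $C^2$ parametrization would bring the infimum down to $\|x_1-x_0\|$, and only a segment could be a minimizer.
\end{remark}

With orientation, minimizers need not exist \cite[Propositions 1 and 2]{BCR}. We prove this in an explicit form. A much finer study of the boundary conditions that have a minimizer can be found in \cite{BDRS,DBRS}.

\begin{proposition}\label{p:non}
If $x_0-x_1=a_0v_0+a_1v_1\neq0$ with $a_0,a_1\geq0$, then $J$ has no minimum on $\dom_1$ and no minimum on $\dom_2$.
\end{proposition}

We turn to projective boundary conditions. A curve from $x_0$ to $x_1$ is \textbf{admissible} if its lift satisfies $e(\theta(0))\approx v_0$ and $e(\theta(1))\approx v_1$. Let $\dom_3^*$ be the set of admissible $C^2$ curves with $\|\dot\gamma\|^2(1+K_\gamma^2)\in L^1$. It differs from $\dom_3$ only in that the velocity may vanish at an endpoint. Our main purpose is to prove the following form of the main result of \cite{BCR}, which is Proposition 3 there.

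\begin{proposition}\label{p:main}
For all $x_0\neq x_1$ and all $v_0,v_1\neq0$, the cost $J$ has a minimizer $\gamma$ on $\dom_3^*$ with the following properties.
\begin{enumerate}
\item[(i)] It is analytic, and it minimizes $J$ among all admissible curves.
\item[(ii)] Its velocity has at most two zeros in $(0,1)$, and they are cusps. Its tangent line extends continuously to $[0,1]$, with values $\R v_0$ and $\R v_1$ at the ends. In particular it has no angles.
\item[(iii)] If $\dot\gamma(0)$ and $\dot\gamma(1)$ are nonzero, then $\gamma$ is a minimizer on $\dom_3$. In every case it has a reparametrization, $C^1$ on $[0,1]$ and smooth on $(0,1)$, that satisfies $\dot\gamma(0)\approx v_0$ and $\dot\gamma(1)\approx v_1$.
\end{enumerate}
\end{proposition}

The statement in \cite{BCR} is printed with $\dom_3$ in place of $\dom_3^*$. When the velocity vanishes at an endpoint, the proof given there passes to arclength near that point. This produces a curve as in (iii), which is not $C^2$ at the endpoint. Proposition \ref{p:main} therefore gives all that this argument gives. The printed statement, taken to the letter, is false:

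\begin{proposition}\label{p:sharp}
There are $x_0\neq x_1$ and $v_0,v_1\neq0$ for which $J$ has no minimum on $\dom_3$.
\end{proposition}

The existence proof in \cite{BCR} goes through an optimal control problem on a quotient of $SE(2)$. It uses the Rashevsky--Chow theorem, a reduction to minimum time, Filippov's theorem, the Pontryagin Maximum Principle and the exclusion of abnormal extremals. The other treatments known to us \cite{MS,BDGR,BDRS,ABLMS} rely on the same general theory, sometimes in the form of theorems on contact sub-Riemannian manifolds. The bound on the number of cusps is taken from the study of cut times by means of elliptic functions \cite{MS,S}.

Our proof starts from the fact that, once $\theta$ is given, the condition $\gamma(1)=x_1$ consists of two \emph{linear} equations for $u$. Solving them by least squares provides a competitor, so controllability need not be discussed. It also removes the endpoint constraint, so one derivative in $\theta$ replaces the Maximum Principle. The cusps are then counted by reversing an arc. Besides calculus for absolutely continuous functions, we use only weak compactness in $L^2$, the Arzel\`a--Ascoli theorem, and the analyticity of solutions of analytic differential equations.

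The ingredients are classical; our contribution is to combine them in this problem. Replacing length by energy and applying the direct method is standard, see e.g.\ \cite{ABB}. Lemma \ref{l:ls} is the minimum energy formula of linear control theory \cite{KHN}, and eliminating a linear unknown before differentiating is the idea of variable projection \cite{GP}. The reflection of an arc in the midpoint of its chord is one of the symmetries used by Moiseev and Sachkov \cite{MS}.

Section \ref{s:energy} solves an auxiliary problem with quadratic cost. Section \ref{s:planar} contains the proofs of the three propositions. The existence of an analytic minimizer needs only Lemmas \ref{l:ls}--\ref{l:reg}.

\section{Solution of the problem with quadratic cost}
\label{s:energy}

Set $X=x_1-x_0\neq0$. Integrals are over $[0,1]$ unless otherwise indicated. The lifts of admissible curves, which we call admissible pairs, are characterized by
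\begin{equation}\label{eq:adm}
e(\theta(0))\approx v_0,\qquad e(\theta(1))\approx v_1,\qquad \int u\,e(\theta)=X.
\end{equation}
In this section we minimize the energy
\[
E(u,\theta)=\int\big(u^2+\dot\theta^2\big)
\]
over admissible pairs. We denote its infimum by $m$.

\subsection{Elimination of the speed}

For a continuous nonconstant function $\theta$, consider the symmetric $2\times2$ matrix
\[
G_\theta=\int e(\theta)\,e(\theta)^T,\qquad\text{so that}\qquad \Pa{G_\theta q,q}=\int\Pa{q,e(\theta)}^2 .
\]
It is positive definite, since no $q\neq0$ is orthogonal to a whole arc of the unit circle. Define
\[
p_\theta=G_\theta^{-1}X,\qquad u_\theta=\Pa{p_\theta,e(\theta)}.
\]

\begin{lemma}\label{l:ls}
Let $\theta$ be continuous and nonconstant. Then $u_\theta$ is the unique solution of $\int u\,e(\theta)=X$ with least $L^2$ norm, and $\int u_\theta^2=\Pa{G_\theta^{-1}X,X}$.
\end{lemma}

\begin{proof}
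It is a solution because $\int u_\theta\,e(\theta)=G_\theta p_\theta=X$. Every solution $u\in L^2$, including $u_\theta$, satisfies $\int u\,u_\theta=\Pa{p_\theta,X}$. Hence $\int u^2=\Pa{p_\theta,X}+\int(u-u_\theta)^2$.
\end{proof}

\subsection{Existence of minimizers and comparison with $J$}

\begin{lemma}\label{l:ex}
The infimum $m$ is finite, attained and positive.
\end{lemma}

\begin{proof}
The first two conditions in \eqref{eq:adm} fix $\theta(0)$ and $\theta(1)$ only modulo $\pi$, so some nonconstant affine $\theta$ satisfies them. The pair $(u_\theta,\theta)$ shows that $m<\infty$.

Take a minimizing sequence $(u_n,\theta_n)$. We may assume $\theta_n(0)\in[0,2\pi]$. The functions $u_n$ and $\dot\theta_n$ are bounded in $L^2$, so the $\theta_n$ are uniformly bounded and equicontinuous. Along a subsequence, $\theta_n\to\theta$ uniformly, while $\dot\theta_n\rightharpoonup\dot\theta$ and $u_n\rightharpoonup u$ weakly in $L^2$. Since $e(\theta_n)\to e(\theta)$ uniformly, conditions \eqref{eq:adm} pass to the limit. Weak lower semicontinuity of the norm gives $E(u,\theta)=m$. Finally, $m>0$ because $X\neq0$.
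\end{proof}

\begin{lemma}\label{l:comp}
Every admissible pair has cost $J\geq\sqrt m$.
\end{lemma}

\begin{proof}
Fix $\eps>0$ and put $w=\sqrt{u^2+\dot\theta^2}+\eps$, so that $\int w=J+\eps$. The map $t\mapsto(J+\eps)^{-1}\int_0^tw$ is an absolutely continuous increasing bijection of $[0,1]$. Since $w\geq\eps$, its inverse $\sigma$ is Lipschitz, with $\dot\sigma=(J+\eps)/(w\circ\sigma)$ almost everywhere. By change of variables, the pair $\big(\dot\sigma\,(u\circ\sigma),\,\theta\circ\sigma\big)$ is admissible. The integrand of its energy is at most $\dot\sigma^2(w\circ\sigma)^2=(J+\eps)^2$. Thus $m\leq(J+\eps)^2$ for every $\eps>0$.
\end{proof}

\subsection{Computation of minimizers}

We write $e'(\theta)=(-\sin\theta,\cos\theta)$.

\begin{lemma}\label{l:reg}
For every minimizer $(u,\theta)$ of $E$ there is a vector $p\neq0$ such that
\begin{equation}\label{eq:EL}
u=\Pa{p,e(\theta)},\qquad \ddot\theta=-\Pa{p,e(\theta)}\Pa{p,e'(\theta)}.
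\end{equation}
The functions $u$ and $\theta$ are analytic on $[0,1]$, and $u^2+\dot\theta^2\equiv m$.
\end{lemma}

\begin{proof}
If $\theta$ is constant, then \eqref{eq:adm} prescribes only the mean of $u$. By minimality $u$ is constant, and \eqref{eq:EL} holds with $p=X=u\,e(\theta)$.

Otherwise Lemma \ref{l:ls} gives $u=u_\theta$, which is the first equation with $p=p_\theta\neq0$. Let $\varphi\in C_c^\infty(0,1)$. For small $|\eps|$ the function $\theta_\eps=\theta+\eps\varphi$ is nonconstant, and the pair $(u_{\theta_\eps},\theta_\eps)$ is admissible. Its energy
\[
\int\dot\theta_\eps^2+\Pa{G_{\theta_\eps}^{-1}X,X}
\]
is a smooth function of $\eps$ with a minimum at $0$. By the rule $(G^{-1})'=-G^{-1}G'G^{-1}$,
\[
0=2\int\dot\theta\dot\varphi-\frac{d}{d\eps}\Big|_{\eps=0}\Pa{G_{\theta_\eps}p,p}
=2\int\Big(\dot\theta\dot\varphi-\Pa{p,e(\theta)}\Pa{p,e'(\theta)}\,\varphi\Big).
\]
This is the second equation in weak form. Its right-hand side is continuous, so $\theta$ is a $C^2$ solution on $[0,1]$.

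In both cases $\theta$ solves an analytic differential equation, hence $\theta$ and $u$ are analytic. From $\dot u=\Pa{p,e'(\theta)}\dot\theta$ we get $u\dot u+\dot\theta\ddot\theta=0$. So $u^2+\dot\theta^2$ is constant, and equal to its integral $m$.
\end{proof}

\subsection{Number of cusps}

\begin{lemma}\label{l:cusp}
If $(u,\theta)$ minimizes $E$, then all zeros of $u$ in $[0,1]$ are simple, and at most two of them lie in $(0,1)$.
\end{lemma}

\begin{proof}
By Lemma \ref{l:reg}, at a zero of $u$ we have $e(\theta)\perp p$ and $\dot\theta=\pm\sqrt m$. Hence $|\dot u|=\|p\|\sqrt m\neq0$ there.

Suppose that there are three zeros in $(0,1)$. Two of them, say $r<s$, satisfy $\dot\theta(r)=\dot\theta(s)\neq0$. Since $e(\theta)\perp p$ at both, $\theta(s)=\theta(r)+k\pi$ for an integer $k$. Reverse the order of the velocities on $[r,s]$ by setting
\[
(\tilde u,\tilde\theta)(t)=
\begin{cases}
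\big(u(t),\ \theta(t)\big), & t<r,\\
\big((-1)^ku(r+s-t),\ \theta(r+s-t)-k\pi\big), & r\leq t\leq s,\\
\big(u(t),\ \theta(t)-2k\pi\big), & t>s.
\end{cases}
\]
The function $\tilde\theta$ is continuous at $r$ and $s$. The vector $\tilde u\,e(\tilde\theta)$ equals $u\,e(\theta)$ outside $[r,s]$, and inside it equals $u\,e(\theta)$ evaluated at $r+s-t$. The new pair is therefore admissible, and its energy is $m$. By Lemma \ref{l:reg}, $\tilde\theta$ is analytic. But its one-sided derivatives at $r$ are $\dot\theta(r)$ and $-\dot\theta(s)=-\dot\theta(r)$, a contradiction.
\end{proof}

\section{Solution of the planar problems}
\label{s:planar}

\subsection{Boundary conditions with orientation: proof of Proposition \ref{p:non}}

Here too we exploit the linearity in $u$. Suppose that $\gamma$, with lift $(u,\theta)$, minimizes $J$ on $\dom_1$ or on $\dom_2$. Let $w\in C^\infty([0,1])$ satisfy $\int w\dot\gamma=0$. For small $|\eps|$, the curve starting at $x_0$ with velocity $(1+\eps w)\dot\gamma$ belongs to the same set, and has the lift $((1+\eps w)u,\theta)$. The $\eps$-derivative of the integrand in \eqref{eq:Jlift} is bounded by $|wu|$. Differentiating under the integral at $\eps=0$, we obtain
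\[
\int wf=0,\qquad\text{where}\quad f=\frac{u^2}{\sqrt{u^2+\dot\theta^2}}\quad(f=0\text{ where }u=0).
\]
Thus the linear form $w\mapsto\int wf$ vanishes on the kernel of $w\mapsto\int w\dot\gamma\in\R^2$, and so it factors through this map. In other words, $f=\Pa{p,\dot\gamma}$ almost everywhere for some $p\in\R^2$.

By continuity $\Pa{p,\dot\gamma}\geq0$ on all of $[0,1]$. In particular $\Pa{p,v_0}\geq0$ and $\Pa{p,v_1}\geq0$, and the hypothesis gives $\Pa{p,X}\leq0$. This contradicts $\Pa{p,X}=\int f>0$. \qed

\begin{remark}
The variation preserves the sign of $u$. The proof is therefore unchanged if lifts must satisfy $u\geq0$, as for the forward-moving car in \cite{BCR}.
\end{remark}

\subsection{Projective boundary conditions: proof of Proposition \ref{p:main}}

Let $(u,\theta)$ be a minimizer of $E$, given by Lemma \ref{l:ex}, and set
\[
\gamma(t)=x_0+\int_0^tu\,e(\theta).
\]
By Lemma \ref{l:reg}, this admissible curve is analytic and $u^2+\dot\theta^2\equiv m$. Hence $\gamma\in\dom_3^*$ and $J[\gamma]=\sqrt m$. By Lemma \ref{l:comp}, no admissible curve costs less. This proves existence and (i).

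By Lemma \ref{l:cusp}, the velocity vanishes at most twice in $(0,1)$. Away from its zeros the tangent line is $\R\,e(\theta)$, which is continuous on $[0,1]$ and has the prescribed values at the ends. At an interior zero $u$ changes sign, so the curve turns back along its tangent line and has a cusp. This proves (ii).

The first assertion of (iii) follows from $\gamma\in\dom_3\subset\dom_3^*$. If $u(0)=0$, then $\dot u(0)\neq0$ by Lemma \ref{l:cusp}. Choose a change of parameter that is a diffeomorphism of $(0,1)$ and is given by $t=\sqrt\tau$ near $0$. As $\tau\to0$, the new velocity satisfies
\[
\frac{u(\sqrt\tau)}{2\sqrt\tau}\,e(\theta(\sqrt\tau))\longrightarrow\tfrac12\,\dot u(0)\,e(\theta(0))\approx v_0 .
\]
If $u(1)=0$, take likewise $t=1-\sqrt{1-\tau}$ near $1$. Near an endpoint where $u\neq0$, keep $t=\tau$. This proves (iii). \qed

\subsection{A minimizer starting with a cusp: proof of Proposition \ref{p:sharp}}

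The example is an arc of tractrix. Its optimality in $SE(2)$ is known, and inequality \eqref{eq:cal} below adapts the observation that it is the rear track of a bicycle whose front wheel moves on a line \cite{ABLMS}. Minimizers with unbounded curvature were also noted in \cite{BDRS}.

Take
\[
x_0=0,\qquad x_1=\int_0^1\tan t\;e(t)\,dt,\qquad v_0=e(0),\qquad v_1=e(1).
\]
The pair $(\tan t,\,t)$ is admissible and has cost $\ell=\int_0^1dt/\cos t$. For any admissible pair, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cal}
\sqrt{u^2+\dot\theta^2}\ \geq\ u\sin\theta+|\dot\theta\cos\theta| .
\end{equation}
By \eqref{eq:adm}, the integral of the right-hand side is at least
\[
\int_0^1\tan t\,\sin t\,dt+|\sin\theta(1)-\sin\theta(0)|=\int_0^1\tan t\,\sin t\,dt+\sin1=\ell .
\]
For a curve in $\dom_3$, the functions $u$ and $\dot\theta$ are continuous near $t=0$, with $u(0)\neq0$ and $\sin\theta(0)=0$. Hence \eqref{eq:cal} is strict near $t=0$, and $J>\ell$ on $\dom_3$.

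It remains to see that $\ell$ is the infimum on $\dom_3$. Let $h(t)=t^2(1-t)^2$. Since $e''=-e$, two integrations by parts give $\int(\ddot h+h)\,e(t)\,dt=0$. The pairs
\[
u_\eps(t)=\tan t+\eps\big(\ddot h(t)+h(t)\big),\qquad\theta(t)=t
\]
are therefore admissible. For $\eps>0$ we have $u_\eps(0)=2\eps\neq0$ and $u_\eps(1)=\tan1+2\eps\neq0$, so they define analytic curves in $\dom_3$. Their costs tend to $\ell$ as $\eps\to0$. \qed

\begin{thebibliography}{99}

\bibitem{ABB} A. Agrachev, D. Barilari, U. Boscain, \emph{A Comprehensive Introduction to Sub-Riemannian Geometry}, Cambridge University Press, 2020.

\bibitem{ABLMS} A. Ardentov, G. Bor, E. Le Donne, R. Montgomery, Yu. Sachkov, Bicycle paths, elasticae and sub-Riemannian geometry, \emph{Nonlinearity} 34 (2021); arXiv:2010.04201.

\bibitem{BCR} U. Boscain, G. Charlot, F. Rossi, Existence of planar curves minimizing length and curvature, \emph{Proc. Steklov Inst. Math.} 270 (2010), 43--56. Statements and numbering are quoted from arXiv:0906.5290.

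\bibitem{BDRS} U. Boscain, R. Duits, F. Rossi, Yu. Sachkov, Curve cuspless reconstruction via sub-Riemannian geometry, \emph{ESAIM Control Optim. Calc. Var.} 20 (2014), 748--770.

\bibitem{BDGR} U. Boscain, J. Duplaix, J.-P. Gauthier, F. Rossi, Anthropomorphic image reconstruction via hypoelliptic diffusion, \emph{SIAM J. Control Optim.} 50 (2012); arXiv:1006.3735.

\bibitem{CS} G. Citti, A. Sarti, A cortical based model of perceptual completion in the roto-translation space, \emph{J. Math. Imaging Vision} 24 (2006), 307--326.

\bibitem{DBRS} R. Duits, U. Boscain, F. Rossi, Yu. Sachkov, Association fields via cuspless sub-Riemannian geodesics in SE(2), \emph{J. Math. Imaging Vision} 49 (2014), 384--417.

\bibitem{GP} G. H. Golub, V. Pereyra, The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate, \emph{SIAM J. Numer. Anal.} 10 (1973), 413--432.

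\bibitem{KHN} R. E. Kalman, Y. C. Ho, K. S. Narendra, Controllability of linear dynamical systems, \emph{Contrib. Differential Equations} 1 (1963), 189--213.

\bibitem{MS} I. Moiseev, Yu. L. Sachkov, Maxwell strata in sub-Riemannian problem on the group of motions of a plane, \emph{ESAIM Control Optim. Calc. Var.} 16 (2010), 380--399.

\bibitem{P} J. Petitot, \emph{Neurog\'eom\'etrie de la vision}, \'Editions de l'\'Ecole Polytechnique, 2008.

\bibitem{S} Yu. L. Sachkov, Conjugate and cut time in the sub-Riemannian problem on the group of motions of a plane, \emph{ESAIM Control Optim. Calc. Var.} 16 (2010), 1018--1039.

\end{thebibliography}

\end{document}
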